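\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\transpose}[1]{#1^{\intercal}}
\newcommand{\RLTweak}{\mathcal{R}}
\newcommand{\RLTstrong}{\widehat{\mathcal{R}}}
\newcommand{\RLTslack}{\mathcal{S}}
\newcommand{\Disj}{\mathcal{D}}
\newcommand{\hull}[1]{#1_{\textup{int}}}
\newcommand{\eps}{\varepsilon}

\title{The Reformulation-Linearization-Technique with Slack Variables: Near-Optimal Domination of Disjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{RLT with Slack Variables: Near-Optimal Domination of Disjunctions}
\authorrunning{}
\institute{}

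\begin{document}

\maketitle

\begin{abstract}
  The reformulation-linearization-technique (RLT) dominates the disjunction of a cardinality equation, but not that of a cardinality inequality.
  Even a linear number of levels may fail to close the integrality gap of a single knapsack constraint.
  We show that the picture changes once the continuous slack variables are used as multipliers.
  The resulting linear hierarchy satisfies a version of the decomposition theorem for the Lasserre hierarchy, with an exponentially decaying error that we determine exactly.
  On every mixed-binary packing polytope, level $O(\frac{t}{\eps} \log \frac{2}{\eps})$ dominates \emph{all} disjunctions with $t$ terms up to a factor of $1-\eps$.
  Apart from the logarithm, no other method does better: every linear or semidefinite formulation with this guarantee has size $n^{\Omega(t/\eps)}$ in the worst case.
  For the Chv\'atal-Gomory closure, the worst-case factor at level $k$ is exactly $1 + 1/k$.

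  \keywords{reformulation-linearization-technique \and disjunctive programming \and decomposition theorem \and packing problems \and extended formulations}
\end{abstract}

\section{Introduction}
\label{sec_intro}

The \emph{reformulation-linearization-technique (RLT)} of Adams and Sherali~\cite{AdamsS86,SheraliA90} strengthens the relaxation $P \subseteq [0,1]^N$ of a mixed-integer program with binary variables $B \subseteq N$.
Its $k$-th level multiplies each constraint with $k$ variables or complemented variables and linearizes the result.
\emph{Disjunctive programming}~\cite{Balas79} instead covers the integer points by a few polyhedra and passes to the convex hull of the corresponding parts of $P$.
The first method is a fixed recipe.
The second one, which includes split cuts and branch-and-bound trees, requires a choice among infinitely many disjunctions.
It is thus natural to ask how much of the second method is contained in the first.

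Hof and Walter~\cite{HofW25} studied this question for the first level.
They proved that RLT dominates the disjunction belonging to an equation $\sum_{j \in D} x_j = 1$, and that it does not dominate the one belonging to the inequality $\sum_{j \in D} x_j \leq 1$.
They asked which disjunctions are implied at higher levels, and when multiplication with continuous variables adds strength.

What is known about higher levels is discouraging.
Karlin, Mathieu and Nguyen~\cite{KarlinMN11} showed that for a knapsack constraint in $n$ variables the integrality gap can be $2 - o(1)$ at level $o(n)$, although one split disjunction closes it in their example.
They also proved a \emph{decomposition theorem} for the semidefinite Lasserre hierarchy.
It says that if only few variables of a set $D$ can be $1$ simultaneously, then each point of a low level is a convex combination of points of $P$ that are binary on $D$, however large $D$ is.
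Consequently, that hierarchy closes the knapsack gap quickly.
Mastrolilli~\cite{Mastrolilli20} showed that it also approximates the Chv\'atal-Gomory closures of packing polytopes.
Linear formulations with such guarantees have been designed for specific purposes, by Bienstock~\cite{Bienstock08} for the knapsack polytope and by Eisenbrand, Fiorini, Rohwedder and Wei~\cite{EisenbrandFRW26} for Chv\'atal-Gomory closures of packing polytopes.
Sinha's lower bound for the matching polytope~\cite{Sinha18} shows that linear formulations for the latter task need size $n^{\Omega(1/\eps)}$ to achieve accuracy $\eps$.

We show that the two questions of Hof and Walter are closely connected.
A continuous slack variable turns an inequality into an equation, and RLT becomes far stronger if it may multiply with these variables.
The relaxation itself is classical, since it amounts to multiplying constraints with each other~\cite{Handelman88,LovaszS91,SheraliAD98,SheraliT92}.
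Our contribution is to determine its strength relative to disjunctive programming.

\paragraph{Contribution and outline.}
\Cref{sec_strengthen} defines the relaxations that we compare.

In \cref{sec_geometry} we prove a decomposition theorem for RLT with slack variables.
It applies to any polytope and any set $D$ of binary variables for which $\sum_{j \in D} x_j \leq r$ is valid.
Its error at level $k$ is $(1-1/r)^k$, and this is best possible.
Moreover, the decompositions for different sets are consistent with each other.
As a consequence, RLT is nearly exact for set packing problems of bounded fractional hypertree width.

In \cref{sec_gomory} we bound the violation of Chv\'atal-Gomory cuts, again for any polytope.
For packing polytopes, level $k$ is contained in $1 + 1/k$ times the Chv\'atal-Gomory closure, and this factor is optimal for every $k$.

Our main result has two halves.
In \cref{sec_dominance} we show that on every mixed-binary packing polytope, level $\lceil \frac{2t}{\eps} \ln \frac{2}{\eps} \rceil$ dominates all disjunctions with $t$ terms up to a factor of $1-\eps$ (\cref{thm_main}).
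The terms may be arbitrary polyhedra.
The same level dominates all sequences of cuts, of any rank, that use $t$ terms in total.
In \cref{sec_optimality} we show that every linear or semidefinite formulation with this guarantee has worst-case size $n^{\Omega(t/\eps)}$ (\cref{thm_lower}).
Hence the best possible exponent is $t/\eps$ up to a factor of $O(\log \frac{1}{\eps})$, and RLT attains it up to that factor.

Whether the logarithm is needed is among the questions left open in \cref{sec_conclusions}.

\section{Strengthening techniques}
\label{sec_strengthen}

Let $P = \{ x \in [0,1]^N \mid Ax \leq b \}$ be a nonempty polytope and let $B \subseteq N$.
A point $x$ is \emph{mixed-integer} if $x_B \in \{0,1\}^B$, and $\hull{P}$ denotes the convex hull of the mixed-integer points of $P$.
We abbreviate $x(D) \coloneqq \sum_{j \in D} x_j$.
If $A$ and $b$ are nonnegative, then $P$ is a \emph{packing polytope}.
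In this case $P$ and $\hull{P}$ are both closed under decreasing a coordinate towards $0$.
The \emph{rows} of $P$ are the inequalities $Ax \leq b$, so the variable bounds are not counted as rows.

All polynomials are considered modulo the relations $x_j^2 = x_j$ for $j \in B$.
A \emph{factor} of $P$ is an affine function that is nonnegative on $P$.
By Farkas' lemma, each factor is a conic combination of the \emph{basic factors} $1$, $x_j$, $1-x_j$ and $b_i - A_{i,\star}x$.
The variables of the $k$-th RLT level form a linear map $L$ from the polynomials of degree at most $k+1$ to $\R$ with $L(1) = 1$.
Its constraints have the form
\begin{equation}
  L(g_0 \cdot g_1 \cdots g_k) \geq 0, \label{eq_rlt}
\end{equation}
and the associated point is $L(x) \coloneqq (L(x_j))_{j \in N}$.
Requiring~\eqref{eq_rlt} for all factors $g_0$ and all $g_1, \dotsc, g_k \in \{1\} \cup \{ x_j, 1-x_j \mid j \in B \}$ yields a set of points that we denote by $\RLTweak^k_B(P)$.
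If all $j \in N$ are permitted, we obtain $\RLTstrong^k_B(P)$.
For $k = 1$ these are the two closures studied in~\cite{HofW25}.

\paragraph{Slack variables.}
Let $M$ index the rows, scaled such that no slack exceeds $1$ on $P$, and consider the equation form
\[
  P^= \coloneqq \{ (x,s) \in [0,1]^N \times [0,1]^M \mid Ax + s = b \}.
\]
We define $\RLTslack^k_B(P)$ as the projection of $\RLTstrong^k_B(P^=)$ onto the $x$-variables.
To describe it directly, we call $L$ a \emph{level-$k$ solution} if~\eqref{eq_rlt} holds for all factors $g_0, \dotsc, g_k$ of $P$.

\begin{proposition}
  \label{thm_slack}
  The set $\RLTslack^k_B(P)$ consists of the points $L(x)$ of the level-$k$ solutions $L$.
  In contrast, the projection of $\RLTweak^k_B(P^=)$ is $\RLTweak^k_B(P)$.
\end{proposition}

\begin{proof}
  The substitution $s = b - Ax$ turns each factor of $P^=$, including $s_i$ and $1-s_i$, into a factor of $P$.
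  Hence, if $L$ is a level-$k$ solution, then $f \mapsto L(f(x,b-Ax))$ satisfies the constraints of $\RLTstrong^k_B(P^=)$.

  Conversely, let $L'$ satisfy the latter.
  Both functions $\pm(b_i - A_{i,\star}x - s_i)$ are factors of $P^=$, so $L'$ vanishes on their products with monomials of degree at most $k$.
  This gives $L'(f(x,s)) = L'(f(x,b-Ax))$ whenever $\deg f \leq k+1$.
  Thus, $L'$ is nonnegative on all products of $k+1$ basic factors of $P$, and its restriction to polynomials in $x$ is a level-$k$ solution.

  The same substitution and restriction prove the second statement.
  \qed
\end{proof}

So the difference between $\RLTslack^k_B(P)$ and $\RLTweak^k_B(P)$ is entirely due to continuous multipliers.
We have $\hull{P} \subseteq \RLTslack^k_B(P) \subseteq \RLTslack^0_B(P) = P$.
If $P$ is described by $m$ inequalities including the bounds, then $\RLTslack^k_B(P)$ has an explicit extended formulation with at most $(m+1)^{k+1}$ inequalities.

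\paragraph{Disjunctive programming.}
A \emph{disjunction with $t$ terms} consists of polyhedra $Q_1, \dotsc, Q_t \subseteq \R^N$, and its \emph{disjunctive hull} for $P$ is
\[
  \conv\big( (P \cap Q_1) \cup \dotsb \cup (P \cap Q_t) \big).
\]
It is \emph{valid} if every mixed-integer point of $[0,1]^N$ lies in some $Q_h$.
Examples are splits, the leaves of a branch-and-bound tree that branches on arbitrary splits, and the reversed facet inequalities of a lattice-free polyhedron.
By $\Disj^t_B(P)$ we denote the intersection of the disjunctive hulls of all valid disjunctions with at most $t$ terms.

More generally, a \emph{derivation} is a sequence of inequalities, called \emph{cuts}, each accompanied by a valid disjunction.
Each cut must be valid for the hull of its disjunction, taken for the set of points of $P$ that satisfy all earlier cuts.
The \emph{length} of the derivation is the total number of terms of these disjunctions.
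For instance, $p$ successive split cuts form a derivation of length $2p$.

We end the section with the usual conditioning operation.

\begin{lemma}
  \label{thm_conditioning}
  Let $L$ be a level-$(k+h)$ solution and let $p$ be a conic combination of products of $k$ factors, so that $L(p) \geq 0$.
  If $L(p) > 0$, then $L(px)/L(p) \in \RLTslack^h_B(P)$.
  If $L(p) = 0$, then $L(px_j) = 0$ for all $j \in N$.
\end{lemma}

\begin{proof}
  In the first case, $f \mapsto L(pf)/L(p)$ is a level-$h$ solution.
  The second case follows from $L(px_j) \geq 0$ and $L(p(1-x_j)) \geq 0$.
  \qed
\end{proof}

\section{Geometric properties}
\label{sec_geometry}

For a real number $r \geq 1$, we call $D \subseteq B$ \emph{$r$-light} if $x(D) \leq r$ is valid for $P$.
This inequality need not be one of the rows, and the cardinality of $D$ is unrestricted.
Subsets of $r$-light sets are $r$-light.
For $k \geq 1$ let
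\[
  \theta_{r,k} \coloneqq 1 - (1 - 1/r)^k \geq 1 - e^{-k/r}.
\]
The following theorem is our linear counterpart of the decomposition theorem in~\cite{KarlinMN11}.
Its proof expands a power of a partition of unity.
This device goes back to Bernstein and P\'olya and is used in~\cite{deKlerkLP06} for optimization over the simplex.
Here it is combined with the relations $x_j^2 = x_j$, which make the error decay exponentially.

\begin{theorem}
  \label{thm_decomposition}
  Let $r \geq 1$, $k \geq 1$, $h \geq 0$ and $x^\star \in \RLTslack^{k+h}_B(P)$.
  For every $r$-light set $D$ there are a probability distribution $\lambda^D$ on the subsets of $D$ and points $z^{D,I} \in \RLTslack^h_B(P)$, one for each $I$ in the support of $\lambda^D$, with the following properties.
  \begin{enumerate}[label=(\roman*)]
  \item
    \label{enum_convex}
    $x^\star = \sum_I \lambda^D_I z^{D,I}$, and $z^{D,I}_j = 1$ for all $j \in I$.
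  \item
    \label{enum_marginal}
    $\sum_{I \ni j} \lambda^D_I = \theta_{r,k} \cdot x^\star_j$ for all $j \in D$.
  \item
    \label{enum_consistent}
    If $D' \subseteq D$ and $I$ has distribution $\lambda^D$, then $I \cap D'$ has distribution $\lambda^{D'}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Fix one level-$(k+h)$ solution $L$ with $L(x) = x^\star$, and let $D$ be $r$-light.
  The functions
  \[
    g_j \coloneqq x_j / r \quad (j \in D) \qquad \text{and} \qquad g_\circ \coloneqq 1 - x(D)/r
  \]
  are factors of $P$ whose sum is $1$.
  For $I \subseteq D$, let $p^D_I$ be the sum of the products $g_{\sigma_1} \cdots g_{\sigma_k}$ over all words $\sigma \in (D \cup \{\circ\})^k$ with $\{\sigma_1, \dotsc, \sigma_k\} \cap D = I$.
  Then $\sum_I p^D_I = 1$, so $\lambda^D_I \coloneqq L(p^D_I)$ is a probability distribution.
  For $\lambda^D_I > 0$, let $z^{D,I} \coloneqq L(p^D_I x) / \lambda^D_I$.
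  These points lie in $\RLTslack^h_B(P)$ by \cref{thm_conditioning}.

  \ref{enum_convex}:
  We have $x^\star = \sum_I L(p^D_I x)$, and the summands with $\lambda^D_I = 0$ vanish by \cref{thm_conditioning}.
  For $j \in I$, every product in $p^D_I$ contains $x_j$.
  Hence $p^D_I x_j = p^D_I$, which gives $z^{D,I}_j = 1$.

  \ref{enum_marginal}:
  Summing over the words that avoid the letter $j$ yields
  \[
    \sum_{I \not\ni j} p^D_I = (1 - x_j/r)^k = 1 - \theta_{r,k}\, x_j.
  \]
  The last equation holds modulo $x_j^2 = x_j$ because it holds for $x_j \in \{0,1\}$.
  It remains to apply $L$.

  \ref{enum_consistent}:
  The factor $1 - x(D')/r$ equals $g_\circ + \sum_{j \in D \setminus D'} g_j$.
  Expanding it shows that $p^{D'}_{I'}$ is the sum of the $p^D_I$ with $I \cap D' = I'$.
  \qed
\end{proof}

By \ref{enum_convex} and \ref{enum_marginal}, the average $\ell_1$-distance between $z^{D,I}_D$ and the incidence vector of $I$ is $(1-\theta_{r,k})\, x^\star(D) \leq r e^{-k/r}$.
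Removing this remainder gives a point in the hull of the disjunction that enumerates all binary values of $x_D$.

\begin{corollary}
  \label{thm_cardinality}
  Let $D$ be $r$-light, and assume that $r = 1$ or that $P$ is a packing polytope.
  Then every $x^\star \in \RLTslack^k_B(P)$ with $k \geq 1$ satisfies
  \begin{equation}
    \big( \vartheta\, x^\star_D,\ x^\star_{N \setminus D} \big) \in \conv\big\{ x \in P \mid x_D \in \{0,1\}^D \big\} \label{eq_cardinality}
  \end{equation}
  for $\vartheta = \theta_{r,k}$.
\end{corollary}

\begin{proof}
  Apply \cref{thm_decomposition} with $h = 0$ and set the coordinates $D \setminus I$ of $z^{D,I}$ to $0$.
  For a packing polytope, the new points lie in $P$.
  For $r = 1$ we have $\theta_{r,k} = 1$, so these coordinates were $0$ already.
  By \ref{enum_convex} and \ref{enum_marginal}, the average of the new points is the point in~\eqref{eq_cardinality}.
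  \qed
\end{proof}

For $r = k = 1$, this extends the dominance result of~\cite{HofW25} from cardinality equations to cardinality inequalities.
We now show that $\theta_{r,k}$ is optimal for all $r$ and $k$.
The same example shows that without slack variables the factor stays near $\theta_{r,1} = 1/r$ at all sublinear levels.

\begin{proposition}
  \label{thm_sharp}
  Let $r \geq 1$, $k \geq 1$ and $n \geq 2k+2$.
  For $D = \{1,\dotsc,n\}$ and $B = N = D \cup \{0\}$, consider
  \[
    P \coloneqq \{ x \in [0,1]^N \mid x(D) \leq r,\ x_i + x_j \leq 1 \text{ for all distinct } i,j \in N \}.
  \]
  If~\eqref{eq_cardinality} holds for all $x^\star \in \RLTslack^k_B(P)$, then $\vartheta \leq \theta_{r,k} + \frac{2k+2}{n}$.
  If it holds for all $x^\star \in \RLTweak^k_B(P)$, then $\vartheta \leq \frac{1}{r} + \frac{2k+2}{n}$.
\end{proposition}

\begin{proof}
  Let $\kappa \coloneqq k$ for the first statement and $\kappa \coloneqq 1$ for the second.
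  With $e_j$ denoting the unit vectors, define
  \[
    \omega \coloneqq \Big(1 - \frac{2k+2}{n}\Big)\Big(1 - \frac{1}{r}\Big)^{\kappa}
    \quad\text{and}\quad
    L(f) \coloneqq \omega \big( f(e_0) - f(0) \big) + \frac{1}{n} \sum_{j \in D} f(e_j).
  \]
  Let $f$ be a product of $k+1$ basic factors that occurs in the respective relaxation, where the cardinality factor is written as $1 - x(D)/r$.
  All unit vectors lie in $P$, and $f(0), f(e_0) \in \{0,1\}$.
  Hence $L(f) \geq 0$ is clear unless $f(0) = 1$ and $f(e_0) = 0$.

  In that case $f$ contains no factor $x_j$, and one of its factors involves $x_0$.
  So the cardinality factor occurs at most $\kappa$ times.
  The other factors involve at most $2k+2$ variables, and $f(e_j) \geq (1-1/r)^\kappa$ for each remaining $j \in D$.
  Again, $L(f) \geq 0$ follows.

  The point $x^\star = L(x)$ has $x^\star_0 = \omega$ and $x^\star(D) = 1$.
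  Since $x_0 + x(D) \leq 1$ is valid for the hull in~\eqref{eq_cardinality}, we obtain $\vartheta \leq 1 - \omega \leq \theta_{r,\kappa} + \frac{2k+2}{n}$.
  \qed
\end{proof}

\begin{remark}
  One continuous variable suffices for this effect.
  For $r = 2$, extend the polytope above to $P'$ by the variable $s = 1 - x(D)/2$.
  The proof of \cref{thm_cardinality} multiplies constraints only with $s$ and the $x_j$, so $x_0 + \frac{3}{4} x(D) \leq 1$ is valid for $\RLTstrong^2_B(P')$.
  The point just constructed shows that it is not valid for $\RLTweak^k_B(P')$ as long as $n > 4k+4$.
\end{remark}

Property~\ref{enum_consistent} allows us to combine many light sets without any further loss.
A \emph{tree decomposition} of $P$ is a tree whose nodes $v$ carry \emph{bags} $D_v \subseteq N$ such that the support of each row is contained in a bag, and such that the bags containing any given $j \in N$ form a nonempty subtree.
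RLT is known to be exact at a level bounded by the largest \emph{cardinality} of a bag, see~\cite{BienstockO04,WainwrightJ04}.
The gluing argument behind that result now works for light bags of any cardinality.

\begin{theorem}
  \label{thm_tree}
  Let $B = N$ and let $P$ be a packing polytope with a tree decomposition whose bags are $r$-light.
  Then $\theta_{r,k} \cdot \RLTslack^k_B(P) \subseteq \hull{P}$ for all $k \geq 1$.
\end{theorem}

\begin{proof}
  Apply \cref{thm_decomposition} with $h = 0$ to $x^\star \in \RLTslack^k_B(P)$.
  Choose a root $v_0$ and draw $I_{v_0}$ from $\lambda^{D_{v_0}}$.
  For a node $v$ with parent $u$, draw $I_v$ from $\lambda^{D_v}$ conditioned on agreeing with $I_u$ on $D_u \cap D_v$.
  By \ref{enum_consistent} and induction, this is well-defined and $I_v$ has distribution $\lambda^{D_v}$.

  By the subtree property, the union $I$ of all $I_v$ satisfies $I \cap D_v = I_v$.
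  The incidence vector of $I_v$ is componentwise at most $z^{D_v,I_v} \in P$.
  Since each row is supported in a bag, the incidence vector of $I$ lies in $P$.
  Its expectation is $\theta_{r,k}\, x^\star$ by \ref{enum_marginal}.
  \qed
\end{proof}

Consider a set packing problem in which every variable occurs in some row.
By LP duality, $D$ is $r$-light if and only if it has a fractional cover of weight $r$ by the row supports.
The smallest $r$ in \cref{thm_tree} is therefore the \emph{fractional hypertree width}~\cite{GroheM14} of the hypergraph of these supports.
Level $\lceil r \ln \frac{1}{\eps} \rceil$ is then exact up to a factor of $1-\eps$, and the relaxation is built without knowledge of the tree.

\section{Chv\'atal-Gomory cuts}
\label{sec_gomory}

Before treating general disjunctions we consider Chv\'atal-Gomory cuts, for which the exact answer can be determined.
To this end we adapt the partition of unity to the variables that were already fixed.

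\begin{theorem}
  \label{thm_gomory}
  Let $\transpose{\pi}x \leq \beta + \varphi$ be valid for $P$, where $\pi \in \Z^N$ is supported on $B$, $\beta \in \Z$ and $0 \leq \varphi < 1$.
  Let $\pi_{\min}$ be the minimum of $\transpose{\pi}x$ over $[0,1]^N$.
  Then for $k \geq 1$, every $x \in \RLTslack^k_B(P)$ satisfies
  \[
    \transpose{\pi}x \leq \beta + \frac{\varphi}{k} (\beta - \pi_{\min}).
  \]
\end{theorem}

\begin{proof}
  Complementing a binary variable maps level-$k$ solutions to level-$k$ solutions and preserves $\beta - \pi_{\min}$.
  We can thus assume $\pi \geq 0$ and $\pi_{\min} = 0$.
  We can also assume $\varphi > 0$.
  Let $L$ be a level-$k$ solution and consider the factor $g \coloneqq \beta + \varphi - \transpose{\pi}x$.

  Let $p$ be a product of $d \leq k$ factors, and let $I \subseteq B$ be such that $px_j = p$ for all $j \in I$.
  We claim that
  \begin{equation}
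    (k-d) \cdot L\big(p\,(\varphi - g)\big) \leq \varphi \cdot \big(\beta - \pi(I)\big) \cdot L(p). \label{eq_gomory_claim}
  \end{equation}
  Since $\varphi - g = \transpose{\pi}x - \beta$, the theorem is the case $d = 0$, $p = 1$ and $I = \emptyset$.

  We use downward induction on $d$.
  If $L(p) = 0$, both sides vanish by \cref{thm_conditioning}.
  Otherwise $L(px)/L(p)$ is a point of $P$ that equals $1$ on $I$.
  Hence $\pi(I) \leq \beta + \varphi$, and $\pi(I) \leq \beta$ follows from integrality.
  This settles the case $d = k$.

  For $d < k$, let $u \coloneqq \beta + \varphi - \pi(I) \geq \varphi$.
  Then
  \begin{equation}
    p = \frac{1}{u}\, pg + \sum_{j \in B \setminus I} \frac{\pi_j}{u}\, p x_j. \label{eq_gomory_split}
  \end{equation}
  We apply the induction hypothesis to the pairs $(pg, I)$ and $(px_j, I \cup \{j\})$ and combine the results with the coefficients in~\eqref{eq_gomory_split}.
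  This yields
  \[
    (k-d-1)\, L\big(p\,(\varphi - g)\big) \leq \varphi \big(\beta - \pi(I)\big) L(p) - \frac{\varphi}{u} \sum_{j \in B \setminus I} \pi_j^2\, L(px_j).
  \]
  From $\pi_j^2 \geq \pi_j$, equation~\eqref{eq_gomory_split} and $u \geq \varphi$ we obtain
  \[
    \frac{\varphi}{u} \sum_{j \in B \setminus I} \pi_j^2\, L(px_j)
    \geq \varphi\, L(p) - \frac{\varphi}{u}\, L(pg)
    \geq L\big(p\,(\varphi - g)\big).
  \]
  The two inequalities together give~\eqref{eq_gomory_claim}.
  \qed
\end{proof}

\begin{corollary}
  \label{thm_gomory_closure}
  Let $B = N$ and let $P$ be a packing polytope with Chv\'atal-Gomory closure $P'$.
  Then $\RLTslack^k_B(P) \subseteq (1 + \frac{1}{k}) \cdot P'$ for all $k \geq 1$.
  For no $k$ can $1 + \frac{1}{k}$ be replaced by a smaller constant.
\end{corollary}

\begin{proof}
  Replacing the negative entries of $\pi$ by $0$ does not change the maximum of $\transpose{\pi}x$ over $P$.
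  So $P'$ is described by $x \geq 0$ and the cuts with $\pi \geq 0$, and the inclusion follows from \cref{thm_gomory}.

  For optimality we use Grigoriev's knapsack functional~\cite{Grigoriev01knapsack}.
  Let $n \coloneqq |N| = 2k+1$, let $k < \eta < k+1$, and let $P \coloneqq \{ x \in [0,1]^N \mid x(N) \leq \eta \}$.
  Write $(a)_i \coloneqq a(a-1) \cdots (a-i+1)$ and define $L(\prod_{j \in I} x_j) \coloneqq (\eta)_{|I|} / (n)_{|I|}$.
  Induction on $|J|$ shows
  \[
    L\Big( \prod_{j \in I} x_j \prod_{j \in J} (1-x_j) \Big) = \frac{(\eta)_{|I|}\, (n-\eta)_{|J|}}{(n)_{|I|+|J|}}
  \]
  for disjoint $I$ and $J$ with $|I| + |J| \leq k+1$.
  These values are positive because $\eta$ and $n - \eta$ exceed $k$.
  For $i = |I| \leq k$ we have
  \[
    L\Big( (\eta - x(N)) \prod_{j \in I} x_j \Big) = (\eta - i) \frac{(\eta)_i}{(n)_i} - (n-i) \frac{(\eta)_{i+1}}{(n)_{i+1}} = 0,
  \]
  so $L$ vanishes on all products that contain the factor $\eta - x(N)$.
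  Thus $L$ is a level-$k$ solution with $L(x(N)) = \eta$, whereas $x(N) \leq k$ is valid for $P'$.
  Now let $\eta$ tend to $k+1$.
  \qed
\end{proof}

\section{Disjunctive hulls dominated by RLT}
\label{sec_dominance}

For arbitrary polytopes, not even splits are dominated approximately.
Indeed, for $|N| = 2k+1$ and $P = \{ x \in [0,1]^N \mid x(N) = k + \frac{1}{2} \}$, the functional in the last proof shows $\RLTslack^k_N(P) \neq \emptyset$, while $\Disj^2_N(P)$ is empty.
For packing polytopes, however, every disjunction is dominated approximately, at a level that depends only on its number of terms and on the accuracy.

\begin{theorem}
  \label{thm_main}
  Let $P \subseteq [0,1]^N$ be a packing polytope, let $B \subseteq N$, $t \geq 1$ and $0 < \eps < 1$, and let
  \[
    k \geq \frac{2t}{\eps} \ln \frac{2}{\eps}.
  \]
  Then $(1-\eps) \cdot \RLTslack^k_B(P)$ satisfies all cuts of all derivations of length at most $t$.
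  In particular,
  \[
    \hull{P} \subseteq \RLTslack^k_B(P) \subseteq \frac{1}{1-\eps} \cdot \Disj^t_B(P).
  \]
\end{theorem}

The proof passes through relaxations of $P$ with $t$ aggregated rows, as studied by Bodur et al.~\cite{BodurDDMP18}.
The first step is the duality argument of disjunctive programming~\cite{Balas79}.

\begin{lemma}
  \label{thm_aggregation}
  For every derivation of length $t$ from a packing polytope $P$, there is a packing polytope $K \supseteq P$ with $t$ rows such that all cuts are valid for $\hull{K}$.
\end{lemma}

\begin{proof}
  Consider one cut and one term $Q$ of its disjunction.
  Let $C$ be the set of points in $[0,1]^N$ that satisfy the earlier cuts.
  The cut is valid for the possibly empty polytope $\{ x \in C \cap Q \mid Ax \leq b \}$.
  By Farkas' lemma, its validity or the emptiness is certified by nonnegative multipliers.
  Let $u$ be the multipliers of $Ax \leq b$.
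  Then the cut is also valid for $\{ x \in C \cap Q \mid \transpose{u}Ax \leq \transpose{u}b \}$.

  Let $K$ be the packing polytope whose rows are the $t$ inequalities $\transpose{u}Ax \leq \transpose{u}b$ obtained in this way.
  A mixed-integer point of $K$ lies in some term of each disjunction.
  By induction along the derivation, it satisfies all cuts.
  \qed
\end{proof}

The second step is the standard rounding argument for the multidimensional knapsack problem~\cite{FriezeC84}.

\begin{lemma}
  \label{thm_rounding}
  Let $K$ be a packing polytope with at most $t$ rows, let $z \in K$ and let $c \geq 0$.
  There are a mixed-integer point $y \in K$ and a set $F \subseteq \{ j \in B \mid 0 < z_j < 1 \}$ such that $|F| \leq t$ and $\transpose{c}z \leq \transpose{c}y + c(F)$.
\end{lemma}

\begin{proof}
  Maximize $\transpose{c}x$ over the points of $K$ that agree with $z$ outside $\{ j \in B \mid 0 < z_j < 1 \}$.
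  At an optimal vertex, at most $t$ of the free coordinates are fractional.
  Let $F$ consist of these, and obtain $y$ by setting them to $0$.
  \qed
\end{proof}

We now separate large from small objective coefficients, as is done in~\cite{KarlinMN11} for the Lasserre hierarchy and one row.
The additional observation is that the variables with large coefficients form a light set.

\begin{theorem}
  \label{thm_rows}
  Let $P \subseteq K$ be packing polytopes, where $K$ has at most $t \geq 1$ rows.
  Then for all $k \geq 1$ and $0 < \delta < 1$,
  \[
    (1-\delta) \big( 1 - e^{-\delta k/t} \big) \cdot \RLTslack^k_B(P) \subseteq \hull{K}.
  \]
\end{theorem}

\begin{proof}
  The polytope $\hull{K}$ is described by $x \geq 0$ and inequalities with nonnegative coefficients.
  We therefore fix $c \geq 0$ and let $\beta$ be the maximum of $\transpose{c}x$ over $\hull{K}$.
  Define
  \[
    q \coloneqq t(1-\delta)/\delta \qquad\text{and}\qquad D \coloneqq \{ j \in B \mid c_j > \beta/q \}.
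  \]
  Every mixed-integer point $y \in K$ satisfies $y(D) \leq q$, since otherwise $\transpose{c}y > \beta$.
  By \cref{thm_rounding}, with the incidence vector of $D$ as the objective, $x(D) \leq q + t = t/\delta$ is valid for $K$ and hence for $P$.
  So $D$ is $r$-light for $r \coloneqq t/\delta$.

  Let $x^\star \in \RLTslack^k_B(P)$.
  By \cref{thm_cardinality}, the point $(\theta_{r,k}\, x^\star_D, x^\star_{N \setminus D})$ is a convex combination of points $z \in K$ that are binary on $D$.
  For such a point, all $j \in B$ with fractional $z_j$ have $c_j \leq \beta/q$.
  Applying \cref{thm_rounding} again, now with objective $c$, gives
  \[
    \transpose{c}z \leq \beta + t \beta / q = \beta / (1-\delta).
  \]
  Because $(\theta_{r,k}\, x^\star_D, x^\star_{N \setminus D}) \geq \theta_{r,k}\, x^\star$, we conclude $(1-\delta)\, \theta_{r,k}\, \transpose{c}x^\star \leq \beta$.
  Finally, $\theta_{r,k} \geq 1 - e^{-\delta k/t}$.
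  \qed
\end{proof}

\begin{proof}[of \cref{thm_main}]
  Given a derivation, take $K$ from \cref{thm_aggregation} and apply \cref{thm_rows} with $\delta = \eps/2$.
  The choice of $k$ ensures $e^{-\delta k/t} \leq \eps/2$, so the scaling factor is at least $(1-\eps/2)^2 \geq 1 - \eps$.
  As $\hull{K}$ is convex and contains the origin, it contains $(1-\eps) \cdot \RLTslack^k_B(P)$.
  This proves the first statement.

  For the second, note that each inequality that is valid for the hull of a valid disjunction with at most $t$ terms forms a derivation of length at most $t$.
  \qed
\end{proof}

Taking $K = P$ in \cref{thm_rows} shows that the knapsack lower bound of~\cite{KarlinMN11} can be overcome without semidefinite constraints.

\begin{corollary}
  If $P$ is a packing polytope with $t$ rows and $k \geq \frac{2t}{\eps} \ln \frac{2}{\eps}$, then $(1-\eps) \cdot \RLTslack^k_B(P) \subseteq \hull{P}$.
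  In particular, the integrality gap of $\RLTslack^k_B(P)$ for the knapsack problem is $1 + O(\frac{\log k}{k})$.
\end{corollary}

\section{Optimality among all formulations}
\label{sec_optimality}

\Cref{thm_main} provides a linear formulation of size $m^{O((t/\eps) \log (2/\eps))}$ for a packing polytope with $m$ inequalities.
In this section we show that the exponent $t/\eps$ cannot be avoided, even by semidefinite formulations that are tailored to the polytope.
A \emph{semidefinite formulation of size $s$} describes a set as a projection of the solution set of a linear matrix inequality of order $s$.
This includes linear extended formulations with $s$ inequalities.

One family of set packing polytopes serves for all $t$ and $\eps$.
The polytope $P_n$ has a variable $x_i$ for each $i \in [n] \coloneqq \{1,\dotsc,n\}$ and a variable $y_{T,J}$ for all $J \subseteq T \subseteq [n]$ with $|T| \in \{3,4\}$.
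All variables are declared binary, and the rows are
\begin{subequations}
  \label{eq_hard_polytope}
  \begin{alignat}{2}
    \sigma_T &\coloneqq 1 - \sum_{J \subseteq T} y_{T,J} \geq 0 &\quad& \forall T, \\
    \sigma_{T,i} &\coloneqq 1 - x_i - \sum_{J \subseteq T \setminus \{i\}} y_{T,J} \geq 0 &\quad& \forall T,\ \forall i \in T.
  \end{alignat}
\end{subequations}
There are $O(n^4)$ variables and rows.

\begin{theorem}
  \label{thm_lower}
  There is a constant $\gamma > 0$ such that the following holds for all $t \geq 2$, all $0 < \eps \leq \gamma$, and all $n$ that are sufficiently large in terms of $t$ and $\eps$.
  If
  \[
    \hull{(P_n)} \subseteq R \subseteq \frac{1}{1-\eps} \cdot \Disj^t_B(P_n),
  \]
  then every semidefinite formulation of $R$ has size at least $n^{\gamma t/\eps}$.
\end{theorem}

Since $\RLTslack^k_B(P_n)$ has a formulation of size $O(n^{4k+4})$ for fixed $k$, it follows in particular that the level in \cref{thm_main} has to be $\Omega(t/\eps)$.

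We rely on the following result.
It combines Theorem~1.8 of Lee, Raghavendra and Steurer~\cite{LeeRS15}, which bounds the positive semidefinite rank of the matrix $(f(\xi_S))_{S,\xi}$, with the factorization theorem for semidefinite formulations~\cite{GouveiaPT13}.

\begin{proposition}[Lee, Raghavendra and Steurer~\cite{LeeRS15}]
  \label{thm_lrs}
  Suppose that $f \colon \{0,1\}^d \to \R_{\geq 0}$ is not a sum of squares of polynomials of degree at most $w$ on $\{0,1\}^d$.
  Then there is a constant $C_f > 0$ such that the following holds for all $n \geq 2d$.
  Let $R$ contain points $z(\xi)$ for $\xi \in \{0,1\}^n$.
  For each $S \subseteq [n]$ with $|S| = d$, let $\ell_S$ be an affine function that is nonnegative on $R$ and satisfies $\ell_S(z(\xi)) = f(\xi_S)$ for all $\xi$.
  Then every semidefinite formulation of $R$ has size at least $C_f\, (n/\log n)^{w/2} - 1$.
\end{proposition}

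Our function $f$ counts the violated equations of a linear system over $\mathrm{GF}(2)$.
The system has to be hard for sums of squares, yet a disjunction with $t$ terms must certify $\Omega(t)$ violations.
For a set $F$ of equations, let $\partial F$ be the set of variables that occur in an odd number of them.
We use two standard consequences of the probabilistic method, which hold for suitable constants $h \in (0,1]$ and positive integers $\Delta$ and $v_0$.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item
  \label{enum_graph}
  For each even $\nu \geq 4$ there is a cubic graph on $\nu$ nodes in which each set $W$ of at most $\nu/2$ nodes is left by at least $h|W|$ edges~\cite{Bollobas88}.
\item
  \label{enum_system}
  For each $v \geq v_0$ there is a system of $\Delta v$ equations in $v$ variables, with three variables per equation, such that every assignment violates at least a third of the equations and $|\partial G| \geq h|G|$ holds for each set $G$ of at most $hv$ equations.
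  A random system has these properties, see~\cite{BenSassonW01,Schoenebeck08}.
\end{enumerate}

\begin{lemma}
  \label{thm_system}
  There is a constant $\gamma_0 \in (0,1]$ such that for all $t \geq 2$ and all even $\mu \geq 2$ there is a system over $\mathrm{GF}(2)$ with three or four variables per equation and the following properties.
  \begin{enumerate}[label=(\roman*)]
  \item
    \label{enum_groups}
    The equations are partitioned into $\tau$ groups of size $3\mu$, where $1 \leq \tau \leq t-1$.
    For every assignment, at least $\tau/3$ groups contain an odd number of violated equations.
  \item
    \label{enum_expansion}
    Every set $F$ of at most $\gamma_0 t \mu$ equations satisfies $|\partial F| \geq \gamma_0 |F|$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\gamma_0 \coloneqq \min\{ \frac{h^2}{7}, \frac{h}{4\Delta}, \frac{1}{\Delta v_0} \}$ and let $H$ be a graph on $3\mu$ nodes as in~\ref{enum_graph}.

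  First assume $t \leq \Delta v_0$.
  We use a single group, with one variable per edge of $H$ and one equation per node.
  That equation prescribes the sum of the three incident variables, and the right-hand sides are chosen to have sum $1$.
  The equations add up to $0 = 1$, which proves~\ref{enum_groups}.
  Property~\ref{enum_expansion} follows from~\ref{enum_graph} and $\gamma_0 t \mu \leq \mu$.

  Now assume $t > \Delta v_0$.
  Let $v \coloneqq \lfloor (t-1)/\Delta \rfloor$, so that $v \geq v_0$ and $v \geq t/(4\Delta)$.
  We call the system from~\ref{enum_system} the outer system, and let $\tau \coloneqq \Delta v$.
  For each outer variable we create a block of $\mu$ variables.
  For each outer equation we create a copy of $H$ with new variables on its edges, and match its nodes to the $3\mu$ variables of the three blocks involved.
  Each node yields an equation on the sum of its three edge variables and its block variable.
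  These $3\mu$ equations form a group, and their right-hand sides are chosen to add up to that of the outer equation.
  The sum of a group is then the outer equation for the parities of the blocks.
  Hence~\ref{enum_groups} follows from~\ref{enum_system}.

  For~\ref{enum_expansion}, let $|F| \leq \gamma_0 t \mu \leq h v \mu$.
  Let $G$ be the set of groups of which $F$ contains more than half, and note that $|G| \leq hv$.
  Let $a$ be the size of the symmetric difference of $F$ and the union of the groups in $G$.
  By~\ref{enum_graph}, $\partial F$ contains at least $ha$ edge variables.
  Each equation contains only one block variable, so by~\ref{enum_system} the set $\partial F$ contains at least $h\mu|G| - a$ block variables.
  Thus $a \leq |\partial F|/h$ and $\mu |G| \leq 2|\partial F|/h^2$, which gives
  \[
    |F| \leq 3\mu|G| + a \leq 7\,|\partial F| / h^2 .
  \]
  This completes the proof.
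  \qed
\end{proof}

The next lemma is the argument of Grigoriev~\cite{Grigoriev01parity} and Schoenebeck~\cite{Schoenebeck08}, which we include in the form needed here.

\begin{lemma}
  \label{thm_sos}
  Let $V(\xi)$ be the number of equations of the system in \cref{thm_system} that are violated by $\xi$, and assume $w \coloneqq \lfloor \gamma_0^2 t \mu / 4 \rfloor \geq 2$.
  Then $f \coloneqq V - \frac{1}{6}$ is nonnegative, but not a sum of squares of polynomials of degree at most $w$.
\end{lemma}

\begin{proof}
  By \cref{thm_system}~\ref{enum_groups} we have $V \geq 1$, so $f \geq 0$.

  Let $\Lambda \coloneqq \gamma_0 t \mu$.
  We call a set $U$ of at most $2w$ variables \emph{determined} if $U = \partial F$ for a set $F$ of at most $\Lambda$ equations.
  By \cref{thm_system}~\ref{enum_expansion}, such a set $F$ has size at most $2w/\gamma_0 \leq \Lambda/2$.
  It is unique, since two such sets $F$ and $F'$ satisfy $|F \triangle F'| \leq \Lambda$ and $\partial(F \triangle F') = \emptyset$.
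  Let $b(F)$ be the sum of the right-hand sides in $F$.

  The functions $\chi_U(\xi) \coloneqq (-1)^{\xi(U)}$ with $|U| \leq 2w$ form a basis of the polynomials of degree at most $2w$.
  Define a linear map $E$ by $E(\chi_U) \coloneqq (-1)^{b(F)}$ if $U = \partial F$ is determined, and by $E(\chi_U) \coloneqq 0$ otherwise.
  Then $E(1) = 1$.
  An equation $\xi(T) \equiv \beta$ contributes $\frac{1}{2}(1 - (-1)^\beta \chi_T)$ to $V$, and this is mapped to $0$.
  Hence $E(f) = -\frac{1}{6}$.

  For sets of size at most $w$, write $U \sim U'$ if $U \triangle U'$ is determined.
  If $U \triangle U'$ and $U' \triangle U''$ are determined by $F$ and $F'$, then $U \triangle U''$ is determined by $F \triangle F'$.
  So $\sim$ is an equivalence relation.
  Choose a representative $U_0$ of each class and let $s_U \coloneqq E(\chi_{U \triangle U_0})$ for $U \sim U_0$.
  Then $E(\chi_U \chi_{U'})$ equals $s_U s_{U'}$ if $U \sim U'$, and $0$ otherwise.
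  Every $p = \sum_{|U| \leq w} p_U \chi_U$ therefore satisfies
  \[
    E(p^2) = \sum_{\text{classes } \mathcal{C}} \Big( \sum_{U \in \mathcal{C}} s_U\, p_U \Big)^2 \geq 0.
  \]
  As $E(f) < 0$, the function $f$ is not a sum of such squares.
  \qed
\end{proof}

\begin{proof}[of \cref{thm_lower}]
  Let $\gamma \coloneqq \gamma_0^2/4320$, and let $\mu$ be the largest even integer with $\mu \leq \frac{1}{90\eps}$.
  From $\eps \leq \gamma$ we get $\mu \geq \frac{1}{180\eps} \geq 2$ and $\gamma_0^2 t \mu / 4 \geq 6\gamma t/\eps \geq 12$.
  Take the system of \cref{thm_system}, let $d$ be its number of variables, and let $V$, $f$ and $w$ be as in \cref{thm_sos}.
  Note that $w \geq 3\gamma t/\eps \geq 2$.
  We construct the points and affine functions required by \cref{thm_lrs}.

  For $\xi \in \{0,1\}^n$, let $z(\xi)$ be the binary point with $x = \xi$ in which $y_{T,J} = 1$ holds if and only if $J = \{ i \in T \mid \xi_i = 1 \}$.
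  It satisfies all rows~\eqref{eq_hard_polytope} with equality, so $z(\xi) \in R$.

  Let $S \subseteq [n]$ with $|S| = d$, and identify the variables of the system with the elements of $S$ in increasing order.
  For an equation $e$ of the form $\xi(T) \equiv \beta$, choose $\kappa \in \{0,1\}$ with $\kappa \equiv |T| + \beta \pmod 2$ and define
  \[
    \phi_e \coloneqq \kappa\, \sigma_T + \sum_{i \in T} \sigma_{T,i} + \sum_{\substack{J \subseteq T \\ |J| + \beta \text{ odd}}} y_{T,J}.
  \]
  This affine function is nonnegative on $P_n$.
  Its value at $z(\xi)$ is $1$ if $\xi$ violates $e$, and $0$ otherwise.
  Its coefficients are integers.
  The constant term is $\kappa + |T| \leq 5$, which is congruent to $\beta$ modulo $2$.
  The coefficient of $x_i$ is $-1$ for $i \in T$, and that of $y_{T,J}$ is congruent to
  \[
    \kappa + (|T| - |J|) + (|J| + \beta) \equiv 0 \pmod 2.
  \]
  Hence at \emph{every} binary point $(x,y)$, feasible or not, $\phi_e$ is odd if and only if $x$ violates $e$.

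  Let $\Phi_1, \dotsc, \Phi_\tau$ be the sums of the $\phi_e$ over the groups, and let $\Phi \coloneqq \Phi_1 + \dotsb + \Phi_\tau$.
  By \cref{thm_system}~\ref{enum_groups}, at least $\tau/3$ of the $\Phi_i$ are odd at each binary point.
  Consequently,
  \[
    (\Phi_1 \leq -1) \lor \dotsb \lor (\Phi_\tau \leq -1) \lor (\Phi \geq \tau/3)
  \]
  is a valid disjunction with $\tau + 1 \leq t$ terms.
  Its first $\tau$ terms are disjoint from $P_n$, so $\Phi \geq \tau/3$ is valid for $\Disj^t_B(P_n)$.
  Every $z \in R$ thus satisfies
  \[
    \frac{\tau}{3} \leq \Phi\big((1-\eps)z\big) = (1-\eps)\,\Phi(z) + \eps\,\Phi(0) \leq (1-\eps)\,\Phi(z) + \frac{\tau}{6},
  \]
  where we used $\Phi(0) \leq 15\mu\tau$ and $\eps\mu \leq \frac{1}{90}$.
  It follows that $\ell_S \coloneqq \Phi - \frac{1}{6}$ is nonnegative on $R$.
  Moreover, $\ell_S(z(\xi)) = V(\xi_S) - \frac{1}{6} = f(\xi_S)$.

  By \cref{thm_sos,thm_lrs}, every semidefinite formulation of $R$ has size at least $C_f\,(n/\log n)^{w/2} - 1$.
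  For large $n$ this is at least $n^{w/3} \geq n^{\gamma t/\eps}$.
  \qed
\end{proof}

\section{Conclusions}
\label{sec_conclusions}

Multiplication with continuous slack variables gives RLT a decomposition property, with an error that is independent of the dimension.
On packing problems, this makes one fixed linear relaxation nearly as strong as all disjunctions with a given number of terms together.
No linear or semidefinite formulation achieves the same with a substantially smaller exponent.

Our constants for cardinality inequalities and for Chv\'atal-Gomory cuts are exact, but \cref{thm_main,thm_lower} are a logarithmic factor apart.
By \cref{thm_sharp}, this factor cannot be removed by improving the constant in the decomposition theorem.
On the other hand, \cref{thm_gomory} shows that an adaptive decomposition sometimes avoids it.

\begin{question}
  Does \cref{thm_main} hold with $k = O(t/\eps)$?
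\end{question}

The Lasserre hierarchy decomposes light sets exactly, whereas by \cref{thm_sharp} RLT has to make an error for every $r > 1$.
We do not know whether this is inherent to linear formulations.

\begin{question}
  For fixed $r > 1$, does every packing polytope have a linear relaxation of polynomial size that satisfies~\eqref{eq_cardinality} with $\vartheta = 1$ for all $r$-light sets $D$ simultaneously?
\end{question}

Finally, \cref{thm_tree,thm_rows} give two different reasons for RLT to be nearly exact, namely a tree-like structure and a small number of rows.
It would be interesting to combine them.

\begin{question}
  Consider packing polytopes whose bipartite incidence graph of rows and variables has treewidth at most $t$.
  Does $(1-\eps) \cdot \RLTslack^k_B(P) \subseteq \hull{P}$ hold at a level $k$ that depends only on $t$ and $\eps$?
\end{question}

\begin{thebibliography}{99}

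\bibitem{AdamsS86}
Adams, W.P., Sherali, H.D.: A tight linearization and an algorithm for zero-one quadratic programming problems. Management Science \textbf{32}(10), 1274--1290 (1986)

\bibitem{Balas79}
Balas, E.: Disjunctive programming. Annals of Discrete Mathematics \textbf{5}, 3--51 (1979)

\bibitem{BenSassonW01}
Ben-Sasson, E., Wigderson, A.: Short proofs are narrow---resolution made simple. Journal of the ACM \textbf{48}(2), 149--169 (2001)

\bibitem{Bienstock08}
Bienstock, D.: Approximate formulations for 0-1 knapsack sets. Operations Research Letters \textbf{36}(3), 317--320 (2008)

\bibitem{BienstockO04}
Bienstock, D., Ozbay, N.: Tree-width and the Sherali-Adams operator. Discrete Optimization \textbf{1}(1), 13--21 (2004)

\bibitem{BodurDDMP18}
Bodur, M., Del~Pia, A., Dey, S.S., Molinaro, M., Pokutta, S.: Aggregation-based cutting-planes for packing and covering integer programs. Mathematical Programming \textbf{171}, 331--359 (2018)

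\bibitem{Bollobas88}
Bollob\'as, B.: The isoperimetric number of random regular graphs. European Journal of Combinatorics \textbf{9}(3), 241--244 (1988)

\bibitem{EisenbrandFRW26}
Eisenbrand, F., Fiorini, S., Rohwedder, L., Wei, J.: Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222 (2026)

\bibitem{FriezeC84}
Frieze, A.M., Clarke, M.R.B.: Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. European Journal of Operational Research \textbf{15}(1), 100--109 (1984)

\bibitem{GouveiaPT13}
Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Mathematics of Operations Research \textbf{38}(2), 248--264 (2013)

\bibitem{Grigoriev01knapsack}
Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Computational Complexity \textbf{10}(2), 139--154 (2001)

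\bibitem{Grigoriev01parity}
Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science \textbf{259}, 613--622 (2001)

\bibitem{GroheM14}
Grohe, M., Marx, D.: Constraint solving via fractional edge covers. ACM Transactions on Algorithms \textbf{11}(1), Article 4 (2014)

\bibitem{Handelman88}
Handelman, D.: Representing polynomials by positive linear functions on compact convex polyhedra. Pacific Journal of Mathematics \textbf{132}(1), 35--62 (1988)

\bibitem{HofW25}
Hof, H.A., Walter, M.: Geometry of the reformulation-linearization-technique: domination of disjunctions. arXiv preprint (November 2025)

\bibitem{KarlinMN11}
Karlin, A.R., Mathieu, C., Nguyen, C.T.: Integrality gaps of linear and semi-definite programming relaxations for knapsack. In: IPCO 2011, pp. 301--314 (2011). arXiv:1007.1283

\bibitem{deKlerkLP06}
de~Klerk, E., Laurent, M., Parrilo, P.A.: A PTAS for the minimization of polynomials of fixed degree over the simplex. Theoretical Computer Science \textbf{361}, 210--225 (2006)

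\bibitem{LeeRS15}
Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: STOC 2015, pp. 567--576 (2015). Full version: arXiv:1411.6317

\bibitem{LovaszS91}
Lov\'asz, L., Schrijver, A.: Cones of matrices and set-functions and 0-1 optimization. SIAM Journal on Optimization \textbf{1}(2), 166--190 (1991)

\bibitem{Mastrolilli20}
Mastrolilli, M.: High degree sum of squares proofs, Bienstock-Zuckerberg hierarchy, and Chv\'atal-Gomory cuts. SIAM Journal on Optimization \textbf{30}(1), 798--822 (2020)

\bibitem{Schoenebeck08}
Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: FOCS 2008, pp. 593--602 (2008)

\bibitem{SheraliA90}
Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics \textbf{3}(3), 411--430 (1990)

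\bibitem{SheraliAD98}
Sherali, H.D., Adams, W.P., Driscoll, P.J.: Exploiting special structures in constructing a hierarchy of relaxations for 0-1 mixed integer problems. Operations Research \textbf{46}(3), 396--405 (1998)

\bibitem{SheraliT92}
Sherali, H.D., Tuncbilek, C.H.: A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. Journal of Global Optimization \textbf{2}, 101--112 (1992)

\bibitem{Sinha18}
Sinha, M.: Lower bounds for approximating the matching polytope. In: SODA 2018 (2018). arXiv:1711.10145

\bibitem{WainwrightJ04}
Wainwright, M.J., Jordan, M.I.: Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, University of California, Berkeley (2004)

\end{thebibliography}

\end{document}
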